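\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Stochastic increasingness and total positivity\\ of the Markov kernels of Archimax copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fuchs and Tschimpke proved that a bivariate Archimedean copula is stochastically increasing (SI) if and only if its Markov kernel is totally positive of order $2$ (MK-TP2). We extend this theorem to bivariate Archimax copulas and find \emph{all} Pickands dependence functions for which the equivalence holds for every co-generator $\psi$. Apart from the comonotone one, they form explicit classes $\A_\theta$, $\theta\ge1$, and on $\A_\theta$ both properties amount to log-convexity of $-\frac{d}{dz}\psi(z^{1/\theta})$. The Archimedean theorem corresponds to a single element of $\A_1$. The proof rests on a necessary and sufficient condition for a bivariate Archimax copula to be MK-TP2, which presupposes no smoothness and also completes the characterization of MK-TP2 extreme value copulas. In arbitrary dimension, with one conditioning variable, we characterize MK-TP2 when $-\psi'$ is bounded and log-convex, and we prove the equivalence with SI for a class of stable tail dependence functions that includes the Archimedean case.
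\end{abstract}

\section{Introduction}

Positive dependence between two continuous random variables can be expressed by shape constraints on their copula. Familiar examples are positive quadrant dependence (PQD), left tail decreasingness (LTD), stochastic increasingness (SI), and total positivity of order $2$ of the copula (TP2) or of its density (d-TP2); see, e.g., \cite{Nelsen}. Total positivity can also be required of the conditional distribution function. This notion was studied in \cite{CG90,GG}, and Fuchs and Tschimpke \cite{FT} named it MK-TP2. It needs no density, and its place among the other notions is
\[
\text{d-TP2}\ \Longrightarrow\ \text{MK-TP2}\ \Longrightarrow\ \text{SI and TP2},
\qquad
\text{SI or TP2}\ \Longrightarrow\ \text{LTD}\ \Longrightarrow\ \text{PQD}.
\]

The main result of \cite{FT}, Theorem 4.6 there, states that for an Archimedean copula with co-generator $\psi$ both MK-TP2 and SI are equivalent to log-convexity of $-\psi'$. For smooth $\psi$, the part concerning SI goes back to \cite{CG93,MS}. Extreme value copulas (EVCs) behave differently: all of them are SI \cite{GG}, but only some are MK-TP2. For these, \cite[Theorem 5.6]{FT} gives several necessary conditions and a sufficient one, with a gap between them. More recently, Fuchs and Wang \cite{FW} introduced a multivariate version of MK-TP2 and carried the equivalence over to multivariate Archimedean copulas. Pramanik \cite{Pr} studied a density-free variant, with characterizations for Archimedean copulas and Gaussian laws.

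Archimedean copulas and EVCs are both special cases of the Archimax copulas $C_{\psi,A}$ of Cap\'era\`a, Foug\`eres and Genest \cite{CFG}, which combine a co-generator $\psi$ with a Pickands dependence function $A$. The theorem of Fuchs and Tschimpke says that $A\equiv1$ has the following property:
\begin{equation}\label{eq:E}
\text{for every $\psi$, the copula $C_{\psi,A}$ is SI if and only if it is MK-TP2.}
\end{equation}
Our main result, Theorem \ref{thm:main}, determines all $A$ with this property. Put $t=e^s/(1+e^s)$ and
\[
p(s)=t+t(1-t)\frac{D^+A(t)}{A(t)},\qquad \lambda=D^+\log\frac{p}{1-p},
\]
where $D^+$ is the right-hand derivative. Leave aside the trivial case $A(t)=\max\{t,1-t\}$. Then \eqref{eq:E} holds if and only if $A(t)>t$ for all $t<1$ and, on the interior of $\{p>0\}$, the function $\log p$ is locally semiconcave and
\[
\lambda\ \ge\ \theta:=\liminf_{s\to\infty}\lambda(s),
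\qquad
\lambda'\ \le\ p\,(\lambda-\theta)(\lambda+\theta-1)\quad\text{a.e.}
\]
In that case SI and MK-TP2 are both equivalent to log-convexity of $-\frac{d}{dz}\psi(z^{1/\theta})$. These Pickands functions are dense among those whose EVC is MK-TP2. They include the logistic models and part of the bilogistic and Marshall--Olkin families, but not the Galambos and H\"usler--Reiss models.

On the way we characterize MK-TP2 for all bivariate Archimax copulas (Theorem \ref{thm:crit}). For EVCs the criterion becomes log-concavity of $A(t)+(1-t)D^+A(t)$ as a function of $s$ (Corollary \ref{cor:evc}), which closes the gap in \cite{FT}. We know of no earlier characterization in either class. Theorem \ref{thm:multi} gives a partial extension to arbitrary dimension. We always condition on a single variable, so the results of \cite{FW} for several conditioning variables are not covered.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:dep} recalls the dependence properties. The criterion for MK-TP2 is proved in Section \ref{sec:archimax} and the main theorem in Section \ref{sec:equiv}. Section \ref{sec:multi} deals with higher dimensions. Two technical arguments are postponed to Section \ref{sec:supp}.

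\section{Notation and preliminaries}\label{sec:prelim}

Let $\I=[0,1]$ and $d\ge2$. A \emph{Markov kernel} $K_C$ of a $d$-variate copula $C$ is a regular conditional distribution of the last $d-1$ coordinates given the first, so that
\[
C(u,\mathbf v)=\int_0^uK_C(z,[\mathbf 0,\mathbf v])\,dz,\qquad (u,\mathbf v)\in\I\times\I^{d-1}.
\]

Following the terminology of \cite{FT}, a \emph{co-generator} is a continuous, convex, non-increasing function $\psi:[0,\infty]\to\I$ with $\psi(0)=1$ and $\psi(\infty)=0$. We put
\[
\varphi(u):=\inf\{x:\psi(x)\le u\},\qquad g:=-D^+\psi\ \text{ on }(0,\infty).
\]
The function $g$ is non-increasing and right-continuous. We call $\psi$ \emph{strict} if $\psi>0$ on $[0,\infty)$ or, equivalently, if $g>0$. Log-convex functions are understood to be positive.

A \emph{stable tail dependence function} has the form $\ell(\mathbf x)=E(\max_i x_iW_i)$, with random variables $W_i\ge0$ of mean $1$. It is convex, homogeneous of degree $1$, non-decreasing and submodular, and $0\le\partial_1^+\ell\le1$. If
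\[
C_{\psi,\ell}(\mathbf u):=\psi\big(\ell(\varphi(u_1),\dots,\varphi(u_d))\big)
\]
is a copula, it is called an \emph{Archimax copula}. This is always the case for $d=2$ \cite{CFG}, and in general it suffices that $\psi$ be $d$-monotone \cite{CFGN}. The choice $\ell(\mathbf x)=\sum_ix_i$ gives the Archimedean copulas, and $\psi(x)=e^{-x}$ gives the EVCs. For $d=2$ we have $\ell(x,y)=(x+y)A(x/(x+y))$ with a \emph{Pickands dependence function} $A$, that is, a convex function on $\I$ with
\[
A_M(t):=\max\{t,1-t\}\le A(t)\le1,
\]
and we write $C_{\psi,A}$.

A real function $f$ on an open interval is called \emph{upper Lipschitz} if on each compact subinterval there is a constant $M$ with $f(s')-f(s)\le M(s'-s)$ for $s<s'$. Locally, such a function is the sum of a linear and a non-increasing function. We use two elementary facts.
\begin{itemize}
\item[(F1)] An upper Lipschitz function is locally bounded and differentiable a.e. It is non-increasing if and only if its derivative is non-positive a.e.
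\item[(F2)] The class of upper Lipschitz functions contains the locally Lipschitz functions. It is closed under sums, under multiplication by positive locally Lipschitz functions, and under composition on either side with non-decreasing functions that are Lipschitz on the ranges involved.
\end{itemize}
We call $f$ \emph{semiconcave} if on each compact subinterval $f(s)-Ms^2$ is concave for some $M$; the notion is thus always meant locally. Equivalently, $f$ is locally Lipschitz and $D^+f$ exists and is upper Lipschitz. Then $D^+f$ is right-continuous, and we write $f'':=(D^+f)'$. We call $f$ \emph{semiconvex} if $-f$ is semiconcave.

\section{Dependence properties}\label{sec:dep}

A non-negative function $f$ on a product of intervals is \emph{MTP2} if
$f(\mathbf x)f(\mathbf y)\le f(\mathbf x\wedge\mathbf y)f(\mathbf x\vee\mathbf y)$ for all $\mathbf x,\mathbf y$. In two variables this is the TP2 property. A $d$-variate copula $C$ is called
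\begin{itemize}
\item \emph{SI} if, for some version of $K_C$, the map $u\mapsto K_C(u,[\mathbf 0,\mathbf v])$ is non-increasing on $(0,1)$ for all $\mathbf v\in(0,1)^{d-1}$;
\item \emph{MK-TP2} if, for some version of $K_C$, the map $(u,\mathbf v)\mapsto K_C(u,[\mathbf 0,\mathbf v])$ is MTP2 on $(0,1)^d$.
\end{itemize}
For $d=2$ these are the definitions of \cite{FT}. For $d\ge3$ they are the properties SI and cMTP$_2$ of \cite{FW}, with the first coordinate as conditioning variable. MK-TP2 implies SI, and both properties pass to margins containing the first coordinate; see \cite[Section 3]{FT} and \cite[Corollary 2.4, Remark 2.6, Theorem 2.8]{FW}.

Markov kernels of bivariate Archimax copulas are computed in \cite{Di,DT}. The next lemma, proved in Section \ref{sec:supp}, shows that both properties can be read off from the natural formula for the kernel.

\begin{Lemma}\label{lem:kernel}
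Let $C=C_{\psi,\ell}$ be an Archimax copula with strict $\psi$, and put
\[
\kappa(\mathbf x):=\frac{g(\ell(\mathbf x))}{g(x_1)}\,\partial_1^+\ell(\mathbf x),\qquad \mathbf x\in(0,\infty)^d .
\]
Then $C$ is SI if and only if $\kappa$ is non-decreasing in $x_1$, and $C$ is MK-TP2 if and only if $\kappa$ is MTP2.
\end{Lemma}

\begin{Example}\label{ex:basic}\leavevmode
\begin{enumerate}
\item For an EVC, $\kappa=e^{x_1-\ell}\,\partial_1^+\ell$ is non-decreasing in $x_1$. So every EVC is SI, as shown for $d=2$ in \cite{GG}.
\item For every $\psi$, the copula $C_{\psi,A_M}$ is the comonotonicity copula, which is MK-TP2.
\item If $A\ne A_M$, then $2A(1/2)>1$. If in addition $\psi$ is not strict, then $C_{\psi,A}(u,u)=\psi(2A(1/2)\varphi(u))$ vanishes for small $u>0$. The copula is then not PQD, hence neither SI nor MK-TP2.
\end{enumerate}
\end{Example}

\section{Bivariate Archimax copulas}\label{sec:archimax}

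In this section and the next, $d=2$ and $A\ne A_M$. We work in logarithmic coordinates, where the homogeneity of $\ell$ becomes a translation invariance. This will let us smooth the co-generator without losing either dependence property.

As in \cite{FT}, let $F_A(t):=A(t)+(1-t)D^+A(t)$, and let $G_A(t):=A(t)-tD^+A(t)$. Both functions are right-continuous with values in $\I$. By convexity, $F_A$ is non-decreasing and $G_A$ is non-increasing. For $s\in\R$ and $t=e^s/(1+e^s)$ put
\[
F(s):=F_A(t),\quad p(s):=\frac{tF_A(t)}{A(t)},\quad q(s):=1-p(s)=\frac{(1-t)G_A(t)}{A(t)},\quad \tau(s):=\log\frac{A(t)}t .
\]
Then $p$ is a distribution function on $\R$; in the variable $t$ it is known from \cite{GKR,CFG}. Direct calculation gives $\partial_1^+\ell(x,y)=F(\log(x/y))$ and
\begin{equation}\label{eq:tau}
\tau(s)=\int_s^\infty q(z)\,dz,\qquad p\,e^{\tau}=F\le1 .
\end{equation}
Let
\[
s_0:=\inf\{s:p(s)>0\},\qquad s_1:=\sup\{s:p(s)<1\},\qquad J:=(s_0,s_1).
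\]
The interval $J$ is non-empty. Otherwise $\tau(s)=\max\{s_0-s,0\}$, and since $\tau(s)+s\to0$ as $s\to-\infty$, we would get $s_0=0$ and $A=A_M$. By \eqref{eq:tau}, we have $s_1=\infty$ if and only if $A(t)>t$ for all $t<1$.

Put $P:=\log p$ on $(s_0,\infty)$, and call $A$ \emph{regular} if $P$ is semiconcave there. For regular $A$ define
\[
\lambda:=D^+\log\frac pq=\frac{D^+P}{q}\qquad\text{on }J .
\]
This function is right-continuous and, by (F2), upper Lipschitz. Since $p/q=e^sF_A(t)/G_A(t)$, we have $\lambda\ge1$.

For strict $\psi$ put
\[
\Gamma(r):=r+\log g(e^r),\qquad r\in\R .
\]
The function $\Gamma$ is right-continuous and locally bounded, and $\Gamma(r)-r$ is non-increasing. We have $\kappa(e^a,e^b)=0$ for $a-b<s_0$, while on $\Omega:=\{(a,b):a-b>s_0\}$
\begin{equation}\label{eq:Theta}
\log\kappa(e^a,e^b)=\Theta(a,b):=\Gamma\big(a+\tau(a-b)\big)-\Gamma(a)+P(a-b).
\end{equation}
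Fix a smooth probability density $\eta$ with compact support in $(0,1)$. For $\eps>0$ let $\Gamma_\eps(r):=\int\Gamma(r+\eps w)\eta(w)\,dw$, and let $\Theta_\eps$ be defined as $\Theta$, with $\Gamma_\eps$ in place of $\Gamma$. Each $\Gamma_\eps$ is smooth, and $\Gamma_\eps\to\Gamma$ pointwise as $\eps\downarrow0$.

\begin{Lemma}\label{lem:smooth}
Let $\psi$ be strict.
\begin{enumerate}
\item $C_{\psi,A}$ is SI if and only if $\Theta$ is non-decreasing in $a$, if and only if every $\Theta_\eps$ is.
\item $C_{\psi,A}$ is MK-TP2 if and only if $\Theta$ is $2$-increasing on the rectangles contained in $\Omega$, if and only if every $\Theta_\eps$ is.
\end{enumerate}
\end{Lemma}
\begin{proof}
We apply Lemma \ref{lem:kernel}. The TP2 inequality for $\kappa(e^a,e^b)$ on $[a_1,a_2]\times[b_1,b_2]$ is trivial if $a_1-b_2<s_0$. The case $a_1-b_2=s_0$ follows from the case $a_1-b_2>s_0$ by right-continuity in $a$. So only rectangles in $\Omega$ matter. For the same reasons, monotonicity in $a$ needs to be checked only on $\Omega$. The statements on $\Theta_\eps$ follow from
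\[
\Theta_\eps(a,b)=\int\Theta(a+\eps w,b+\eps w)\,\eta(w)\,dw
\]
and from the pointwise convergence $\Theta_\eps\to\Theta$.
\end{proof}

Whatever the co-generator, the MK-TP2 property forces $A$ to be regular:

\begin{Lemma}\label{lem:regular}
If $C_{\psi,A}$ is MK-TP2, then $\psi$ is strict and $A$ is regular.
\end{Lemma}
\begin{proof}
Strictness follows from Example \ref{ex:basic}. Write $\Delta_hf(s):=f(s+h)+f(s-h)-2f(s)$. Let $0<h\le1$ and $s-h>s_0$, and put $a:=-\tau(s)$ and $b:=a-s$. By \eqref{eq:tau}, the numbers
\[
h_1:=h+\tau(s+h)-\tau(s),\qquad h_2:=\tau(s-h)-\tau(s)
\]
lie in $[0,h]$, and $h_1+h_2=h+\Delta_h\tau(s)$. Take $\eps=1$ and set $c:=\Gamma_1'(0)$ and $M:=\max_{[0,1]}|\Gamma_1''|$. Since $\Theta_1$ is $2$-increasing on $[a,a+h]\times[b,b+h]$, Taylor's formula gives
\[
\Delta_hP(s)\le\Gamma_1(0)+\Gamma_1(h)-\Gamma_1(h_1)-\Gamma_1(h_2)\le-c\,\Delta_h\tau(s)+2Mh^2 .
\]
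Thus $P(s)+c\tau(s)-Ms^2$ is locally midpoint concave on $(s_0,\infty)$. Being locally bounded, it is concave. As $\tau$ is Lipschitz, $P$ is locally Lipschitz, and hence so is $\tau'=e^P-1$. Therefore $P$ is the sum of a concave function and a function with locally Lipschitz derivative, so it is semiconcave.
\end{proof}

For regular $A$ and $s=a-b>s_0$ we have
\begin{equation}\label{eq:partial}
\partial_a^+\Theta_\eps(a,b)=p(s)\,\Gamma_\eps'\big(a+\tau(s)\big)-\Gamma_\eps'(a)+D^+P(s).
\end{equation}
Here $D^+P=q\lambda$ on $J$, and the right-hand side vanishes for $s\ge s_1$. If $\Gamma$ is continuously differentiable, the same formula holds for $\Theta$ and $\Gamma$. We can now characterize the MK-TP2 property.

\begin{Theorem}\label{thm:crit}
For a co-generator $\psi$ and a Pickands dependence function $A\neq A_M$, the following are equivalent:
\begin{enumerate}
\item[(a)] $C_{\psi,A}$ is MK-TP2.
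\item[(b)] $\psi$ is strict, $\Gamma$ is semiconvex, $A$ is regular, and
\begin{equation}\label{eq:crit}
\frac{\lambda'(s)}{p(s)}\ \le\ \lambda(s)^2-\lambda(s)\,\Gamma'(r)+\Gamma''(r)
\qquad\text{for a.e. }(s,r)\in J\times\R .
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
By Lemma \ref{lem:regular} we may assume that $\psi$ is strict and $A$ is regular. Let $J^\ast\subseteq J$ be the set of points at which $\lambda$ is differentiable; it has full measure in $J$. On $J^\ast$ we have $p'=pq\lambda$ and $P''=q\lambda'-pq\lambda^2$.

For fixed $a$ and $\eps$, denote the right-hand side of \eqref{eq:partial} by $N_a(s)$. As $\Theta_\eps$ is locally Lipschitz, it is $2$-increasing if and only if every $N_a$ is non-increasing on $(s_0,\infty)$. Each $N_a$ is upper Lipschitz on this interval and vanishes for $s\ge s_1$. For $s\in J^\ast$ we find $N_a'(s)=-p(s)q(s)\,R_\eps(s,a+\tau(s))$, where
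\[
R_\eps(s,r):=\Gamma_\eps''(r)-\lambda(s)\Gamma_\eps'(r)+c(s),
\qquad c(s):=\lambda(s)^2-\frac{\lambda'(s)}{p(s)} .
\]

Assume (a). Since $a$ is arbitrary, Lemma \ref{lem:smooth} gives $R_\eps\ge0$ on $J^\ast\times\R$ for all $\eps$. For each $s\in J^\ast$ apply Lemma \ref{lem:Gamma} with the constants $m=\lambda(s)$ and $c=c(s)$. It shows that $\Gamma$ is semiconvex and that the inequality in \eqref{eq:crit} holds for a.e.\ $r$. This is (b).

Assume (b). By Fubini's theorem and Lemma \ref{lem:Gamma}, for a.e.\ $s\in J$ we have $R_\eps(s,r)\ge0$ for all $r$ and $\eps$. By (F1), every $N_a$ is non-increasing, and Lemma \ref{lem:smooth} yields (a).
\end{proof}

\begin{Corollary}\label{cor:evc}
For the EVC $C$ with Pickands dependence function $A\ne A_M$, the following are equivalent:
\begin{enumerate}
\item[(a)] $C$ is MK-TP2.
\item[(b)] $A$ is regular and $\lambda'\le p\,\lambda(\lambda-1)$ a.e.\ on $J$.
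\item[(c)] $F(s)=F_A\big(e^s/(1+e^s)\big)$ is log-concave on $(s_0,\infty)$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Here $\Gamma(r)=r-e^r$, so the right-hand side of \eqref{eq:crit} equals $(\lambda-1)(\lambda+e^r)$. Since $\lambda\ge1$, statements (a) and (b) are equivalent.

If (c) holds, then $P=\log F-\tau$ is concave, because $\tau$ is convex. So $A$ is regular under both (b) and (c). For regular $A$ the function $\log F=P+\tau$ is semiconcave. It vanishes for $s\ge s_1$, and $(\log F)''=q\,(\lambda'-p\lambda(\lambda-1))$ a.e.\ on $J$. By (F1), statements (b) and (c) are equivalent.
\end{proof}

The sufficiency of (c) is, in different coordinates, the sufficient condition of \cite[Theorems 5.6 and 5.8, Remark 5.9]{FT}. The corollary shows that this condition is also necessary.

\section{Equivalence of SI and MK-TP2}\label{sec:equiv}

For regular $A$ define
\[
\theta(A):=\begin{cases}\liminf_{s\to\infty}\lambda(s)&\text{if }s_1=\infty,\\ \infty&\text{if }s_1<\infty.\end{cases}
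\]
For $\theta\in[1,\infty)$, let $\A_\theta$ be the class of all regular $A\neq A_M$ with $\theta(A)=\theta$ and
\begin{equation}\label{eq:class}
\lambda\ge\theta\ \text{ on }J,\qquad \lambda'\le p\,(\lambda-\theta)(\lambda+\theta-1)\ \text{ a.e.\ on }J .
\end{equation}
We also put $\psi_\theta(z):=\psi(z^{1/\theta})$. For strict $\psi$,
\begin{equation}\label{eq:psitheta}
\log\big(-D^+\psi_\theta(z)\big)=\Gamma(\theta^{-1}\log z)-\log z-\log\theta .
\end{equation}

The main theorem is assembled from three lemmas. The first two follow the route taken in \cite{FT} for $A\equiv1$, from SI to log-convexity and from there to MK-TP2. The third constructs the co-generators needed for the converse.

\begin{Lemma}\label{lem:SI}
If $A\in\A_\theta$ and $C_{\psi,A}$ is SI, then $-D^+\psi_\theta$ is log-convex.
\end{Lemma}
\begin{proof}
Choose $\sigma_n\to\infty$ in $J$ with $\lambda(\sigma_n)\to\theta$. We first show that $\tau(\sigma_n)/q(\sigma_n)\to1/\theta$. The function
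\[
Z:=\frac{\lambda-\theta}{\lambda+\theta-1}
\]
is non-negative and upper Lipschitz, and \eqref{eq:class} gives $Z'\le(2\theta-1)Z$ a.e. By (F1) and (F2), the function $e^{-(2\theta-1)s}Z(s)$ is non-increasing. Since $Z(\sigma_n)\to0$, it follows that $\lambda(\sigma_n+h)\to\theta$ uniformly for $h$ in compact subsets of $[0,\infty)$. Now $(\log q)'=-p\lambda$ a.e., and $p\lambda\ge1/2$ for large $s$. Dominated convergence therefore yields
\[
\frac{\tau(\sigma_n)}{q(\sigma_n)}=\int_0^\infty\exp\Big(-\int_{\sigma_n}^{\sigma_n+h}p(s)\lambda(s)\,ds\Big)\,dh\ \longrightarrow\ \int_0^\infty e^{-\theta h}\,dh=\frac1\theta .
\]

By Example \ref{ex:basic}, $\psi$ is strict, and by Lemma \ref{lem:smooth} the expression \eqref{eq:partial} is non-negative. Dividing it by $q(s)$, we obtain for all $a\in\R$ and $s\in J$
\[
\frac{\tau(s)}{q(s)}\cdot\frac{\Gamma_\eps'(a+\tau(s))-\Gamma_\eps'(a)}{\tau(s)}-\Gamma_\eps'\big(a+\tau(s)\big)+\lambda(s)\ \ge\ 0 .
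\]
Take $s=\sigma_n$ and let $n\to\infty$. As $\tau(\sigma_n)\to0$, we get $\Gamma_\eps''-\theta\Gamma_\eps'+\theta^2\ge0$ for every $\eps$. The claim follows from \eqref{eq:psitheta} and Lemma \ref{lem:Gamma} with $m=\theta$ and $c=\theta^2$.
\end{proof}

\begin{Lemma}\label{lem:MK}
If $A\in\A_\theta$ and $-D^+\psi_\theta$ is log-convex, then $C_{\psi,A}$ is MK-TP2.
\end{Lemma}
\begin{proof}
Since $-D^+\psi_\theta>0$, the co-generator is strict. By \eqref{eq:psitheta} and Lemma \ref{lem:Gamma}, $\Gamma$ is semiconvex and $\Gamma''\ge\theta\Gamma'-\theta^2$ a.e. Using $\Gamma'\le1$ and \eqref{eq:class}, we obtain a.e.\ on $J\times\R$
\[
\lambda^2-\lambda\Gamma'+\Gamma''\ \ge\ (\lambda-\theta)(\lambda+\theta-\Gamma')\ \ge\ (\lambda-\theta)(\lambda+\theta-1)\ \ge\ \frac{\lambda'}p .
\]
So Theorem \ref{thm:crit} applies.
\end{proof}

For the converse we let $\Gamma'$ fall steeply on a very short interval. The SI property then restricts the slope only through the behaviour of $A$ near $s_1$, whereas \eqref{eq:crit} compares it with $A$ on all of $J$.

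\begin{Lemma}\label{lem:test}
Let $A$ be regular, $1<m<\theta(A)$ and $\beta>0$, and put $\mu:=m\big(1+\frac{m-1}\beta\big)$. Then there are $\delta>0$ and a strict co-generator $\psi$, twice continuously differentiable on $(0,\infty)$, such that $C_{\psi,A}$ is SI and
\[
\Gamma'(r)=1-\beta e^{\mu r}\qquad\text{for }r\in[0,\delta].
\]
\end{Lemma}
\begin{proof}
Note that $\mu>1$. For $\delta>0$, to be chosen below, let $\alpha:\R\to(0,\infty)$ be the continuous function with $\alpha(0)=\beta$ whose logarithm has slope $\mu$ on $(0,\delta)$ and slope $1/2$ outside $[0,\delta]$. Put $\Gamma(r):=c_0+\int_0^r(1-\alpha(z))\,dz$. Since $\alpha(-\infty)=0$ and $\alpha(\infty)=\infty$, we can choose $c_0$ so that $e^\Gamma$ is a probability density. Define
\[
\psi(x):=\int_{\log x}^\infty e^{\Gamma(r)}\,dr .
\]
Then $-\psi'(e^r)=e^{\Gamma(r)-r}$ is positive, decreasing and continuously differentiable. So $\psi$ is a strict co-generator of the required smoothness, and $\Gamma$ is the function associated with it.

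By Lemma \ref{lem:smooth} and \eqref{eq:partial}, it suffices to show that
\[
S:=\alpha(a)-p\,\alpha(a+\tau)+q\,(\lambda-1)\ \ge\ 0
\]
for all $a\in\R$ and $s\in J$, where $p,q,\tau,\lambda$ are evaluated at $s$.

\emph{Case 1: $\tau\ge2\mu\delta$, or $[a,a+\tau]$ is disjoint from $[0,\delta]$.}
The increment of $\log\alpha$ over $[a,a+\tau]$ is at most $\tau/2+\mu\delta$ in the first situation and equals $\tau/2$ in the second. In both it is at most $\tau$. By \eqref{eq:tau}, $p\,\alpha(a+\tau)\le pe^\tau\alpha(a)\le\alpha(a)$. Since $\lambda\ge1$, we get $S\ge0$.

\emph{Case 2: $\tau<2\mu\delta$, and $[a,a+\tau]$ meets $[0,\delta]$.}
Put $\alpha^\ast:=\alpha(a+\tau)$. From $a+\tau\le\delta+2\mu\delta$ we get $\alpha^\ast\le\beta e^{2\mu\delta}$. Moreover, $\alpha(a)\ge\alpha^\ast e^{-\mu\tau}\ge\alpha^\ast(1-\mu\tau)$. Hence
\begin{equation}\label{eq:S}
\frac{S}{\alpha^\ast\tau}\ \ge\ \frac q\tau\Big(1+\frac{\lambda-1}{\beta e^{2\mu\delta}}\Big)-\mu .
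\end{equation}
The function $\tau$ is positive and decreasing on $J$. For small $\delta$, the condition $\tau(s)<2\mu\delta$ therefore confines $s$ to any prescribed left neighbourhood of $s_1$.

If $s_1<\infty$, then $\tau(s)\le(s_1-s)q(s)$, so the right-hand side of \eqref{eq:S} is positive for $s>s_1-1/\mu$. If $s_1=\infty$, fix $m'\in(m,\theta(A))$. For all large $s$ we have $\lambda\ge p\lambda\ge m'$. Thus $q'\le-m'q$ a.e.\ there, and integration gives $q\ge m'\tau$. For such $s$ the right-hand side of \eqref{eq:S} is at least
\[
m'\Big(1+\frac{m'-1}{\beta e^{2\mu\delta}}\Big)-\mu,
\]
which is positive for small $\delta$. In either situation, one sufficiently small $\delta$ works for all $(a,s)$ in Case 2.
\end{proof}

We arrive at the main result.

\begin{Theorem}\label{thm:main}
Let $A\ne A_M$ be a Pickands dependence function.
\begin{enumerate}
\item If $A\in\A_\theta$ for some $\theta\in[1,\infty)$, then for every co-generator $\psi$ the following are equivalent:
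\begin{enumerate}
\item[(a)] $C_{\psi,A}$ is MK-TP2.
\item[(b)] $C_{\psi,A}$ is SI.
\item[(c)] $-D^+\psi_\theta$ is log-convex, where $\psi_\theta(z)=\psi(z^{1/\theta})$.
\end{enumerate}
\item If $A$ belongs to no class $\A_\theta$, then there is a strict co-generator $\psi$, twice continuously differentiable on $(0,\infty)$, such that $C_{\psi,A}$ is SI but not MK-TP2.
\end{enumerate}
\end{Theorem}
\begin{proof}
Since MK-TP2 implies SI, part 1 follows from Lemmas \ref{lem:SI} and \ref{lem:MK}.

For part 2, suppose that no such co-generator exists. The EVC of $A$ is SI, so it is MK-TP2. By Corollary \ref{cor:evc}, $A$ is regular and $\lambda'\le p\lambda(\lambda-1)$ a.e. Put $\theta:=\theta(A)\in[1,\infty]$. If $\theta=1$, this already shows $A\in\A_1$.

Let $\theta>1$, and take $m\in(1,\theta)$ and $\beta>0$. The copula from Lemma \ref{lem:test} is SI, so it is MK-TP2. Letting $r\downarrow0$ in \eqref{eq:crit} gives, for a.e.\ $s\in J$,
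\begin{equation}\label{eq:mbeta}
\frac{\lambda'}p\ \le\ \lambda^2-\lambda(1-\beta)-\mu\beta\ =\ (\lambda-m)(\lambda+m-1+\beta).
\end{equation}
Outside a single null set, the left-hand side is finite and \eqref{eq:mbeta} holds for all rational $m\in(1,\theta)$ and $\beta>0$. Letting $\beta\to\infty$ shows $\lambda\ge m$. Hence $\lambda\ge\theta$ a.e., and by right-continuity everywhere on $J$. In particular $\theta<\infty$. Letting $\beta\downarrow0$ and $m\uparrow\theta$ in \eqref{eq:mbeta} gives the second inequality in \eqref{eq:class}. Thus $A\in\A_\theta$.
\end{proof}

For $A\equiv1$ we have $p(s)=e^s/(1+e^s)$ and $\lambda\equiv1$. So $A\in\A_1$, and part 1 reduces to \cite[Theorem 4.6]{FT}. The following examples show how much further the theorem reaches and where the equivalence fails.

\begin{Example}[The class $\A_1$]\label{ex:A1}
Suppose that $F$ is log-concave and that the left-hand derivative of $A$ at $1$ satisfies $D^-A(1)<1$. Then $G_A\ge1-D^-A(1)>0$. Hence $s_1=\infty$, and $\log(F_A/G_A)$, whose derivative in $s$ is $\lambda-1\ge0$, is bounded above. This forces $\theta(A)=1$, and Corollary \ref{cor:evc} gives $A\in\A_1$.

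Now let $\ell$ belong to any MK-TP2 EVC. For $c\in(0,1)$ apply Khoudraji's construction \cite{Kh} to the second coordinate:
\[
\ell_c(x,y):=\ell(x,cy)+(1-c)y .
\]
This replaces $F(s)$ by $F(s-\log c)$, and the new Pickands function satisfies $D^-A_c(1)\le c$. So $A_c\in\A_1$, and $A_c\to A$ uniformly as $c\uparrow1$. On the other hand, \eqref{eq:class} implies condition (b) of Corollary \ref{cor:evc}. Consequently, all classes $\A_\theta$ lie in the set of Pickands functions with an MK-TP2 EVC, and $\A_1$ is dense in this set. Starting from $\ell=\max$, we find that $\A_1$ contains the Marshall--Olkin models $\max\{x+(1-c)y,\,y\}$.
\end{Example}

\begin{Example}[Bilogistic model]
For $\alpha_1,\alpha_2\in(0,1)$, the bilogistic model \cite{JSW} is
\[
\ell(x,y)=\max_{\omega\in\I}\big(x\,\omega^{1-\alpha_1}+y\,(1-\omega)^{1-\alpha_2}\big).
\]
In terms of the maximizer $\omega$, and up to additive constants, we have $s=\alpha_1\log\omega-\alpha_2\log(1-\omega)$ and $\log(p/q)=\log(\omega/(1-\omega))$. Hence
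\[
\lambda=\frac1{\alpha_1(1-\omega)+\alpha_2\,\omega},\qquad\theta(A)=\frac1{\alpha_2}.
\]
If $\alpha_1\le\alpha_2$, which includes the logistic case $\alpha_1=\alpha_2$, then $\lambda$ is non-increasing and $A\in\A_{1/\alpha_2}$. If $\alpha_1>\alpha_2$, then $\lambda<\theta(A)$. So \eqref{eq:E} holds if and only if $\alpha_1\le\alpha_2$.
\end{Example}

\begin{Example}[H\"usler--Reiss and Galambos models]
With parameters $\sigma,\gamma\in(0,\infty)$ and the standard normal distribution function $\Phi$, these models have
\[
F(s)=\Phi\Big(\frac s\sigma+\frac\sigma2\Big)
\qquad\text{and}\qquad
F(s)=1-(1+e^{\gamma s})^{-1-1/\gamma},
\]
respectively. Both are distribution functions with log-concave densities, hence log-concave. The EVCs are therefore MK-TP2.

By symmetry of $A$, we have $\lambda(s)=1+(\log F)'(s)+(\log F)'(-s)$. In the H\"usler--Reiss model this gives $\theta(A)=\infty$. In the Galambos model, since $2^{1+1/\gamma}>2+1/\gamma$,
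\[
\lambda(0)=1+\frac{1+\gamma}{2^{1+1/\gamma}-1}<1+\gamma=\theta(A).
\]
Each of these Pickands functions thus yields an Archimax copula that is SI but not MK-TP2.
\end{Example}

\section{Multivariate Archimax copulas}\label{sec:multi}

Let $d\ge2$, and let $A_j$ be the Pickands function of the $(1,j)$-margin of $\ell$. For $d\ge3$ we do not classify all $\ell$ for which SI and MK-TP2 are equivalent, but the first part of Example \ref{ex:A1} carries over.

\begin{Theorem}\label{thm:multi}
Let $C=C_{\psi,\ell}$ be a $d$-variate Archimax copula.
\begin{enumerate}
\item Suppose that $g=-D^+\psi$ is bounded and log-convex. Then $C$ is MK-TP2 if and only if $\partial_1^+\ell$ is MTP2 on $(0,\infty)^d$.
\item Suppose that $\partial_1^+\ell$ is MTP2 on $(0,\infty)^d$ and that $D^-A_j(1)<1$ for some $j\ge2$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $C$ is MK-TP2.
\item[(b)] $C$ is SI.
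\item[(c)] The $(1,j)$-margin of $C$ is SI.
\item[(d)] $g$ is log-convex.
\end{enumerate}
\end{enumerate}
\end{Theorem}
\begin{proof}
We begin with a standard composition argument, used also in \cite[Lemma 4.5]{FT}. Let $f=\log g$ be convex. Since $\ell$ is non-decreasing and submodular and $f$ is non-increasing,
\begin{align*}
f(\ell(\mathbf x))+f(\ell(\mathbf y))
&\le f(\ell(\mathbf x\wedge\mathbf y))+f\big(\ell(\mathbf x)+\ell(\mathbf y)-\ell(\mathbf x\wedge\mathbf y)\big)\\
&\le f(\ell(\mathbf x\wedge\mathbf y))+f(\ell(\mathbf x\vee\mathbf y)).
\end{align*}
So $g\circ\ell$ is MTP2. If $\partial_1^+\ell$ is MTP2 as well, then so is $\kappa$. By Lemma \ref{lem:kernel}, this proves sufficiency in part 1 and the implication from (d) to (a) in part 2.

If $g$ is bounded and positive, then $\kappa(c\mathbf x)\to\partial_1^+\ell(\mathbf x)$ as $c\downarrow0$. The MTP2 property passes to this limit, which proves necessity in part 1.

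In part 2, (a) implies (b) and (b) implies (c). By part 1, the EVC of $\ell$ is MK-TP2, and hence so is its $(1,j)$-margin. Corollary \ref{cor:evc} and Example \ref{ex:A1} give $A_j\in\A_1$. By Theorem \ref{thm:main}, (c) implies (d).
\end{proof}

Part 1 applies to all EVCs and to the Clayton and Frank co-generators with positive parameter. In part 2, the choice $\ell(\mathbf x)=\sum_ix_i$ is the Archimedean case studied in \cite{FW}. The assumption on $\partial_1^+\ell$ cannot be dropped: if it fails, the EVC of $\ell$ is SI but not MK-TP2.

\begin{Example}[Multivariate H\"usler--Reiss model]
Let $(Y_2,\dots,Y_d)$ be centred normal with positive definite covariance matrix $\Sigma$, distribution function $\Phi_\Sigma$ and density $\phi_\Sigma$. Put $Q:=\Sigma^{-1}$ and $\nu_j:=\Sigma_{jj}/2$, and let $\ell$ be given by $W_1=1$ and $W_j=e^{Y_j-\nu_j}$. We claim that $\partial_1\ell$ is MTP2 if and only if
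\begin{equation}\label{eq:HR}
Q_{ij}\le0\ \text{ for }i\ne j,\qquad \sum_iQ_{ij}\ge0\ \text{ for all }j .
\end{equation}
With $x_i=e^{a_i}$ and $z_j=a_1-a_j$,
\[
\partial_1\ell(\mathbf x)=\Phi_\Sigma(\mathbf z+\boldsymbol\nu)=\int\phi_\Sigma(a_1\mathbf 1-\mathbf w+\boldsymbol\nu)\prod_{j\ge2}1_{\{w_j\ge a_j\}}\,d\mathbf w .
\]
Under \eqref{eq:HR} the integrand is MTP2 in $(\mathbf a,\mathbf w)$, and integrating out variables preserves MTP2 \cite[Proposition 3.2]{KR}.

Conversely, consider the non-empty open set of all $\mathbf a$ for which every entry of $Q\mathbf z$ is negative. For $\boldsymbol\zeta=n\mathbf z+\boldsymbol\nu$,
\[
\Phi_\Sigma(\boldsymbol\zeta)=\phi_\Sigma(\boldsymbol\zeta)\int_{[0,\infty)^{d-1}}\exp\big(\mathbf y^\top Q\boldsymbol\zeta-\tfrac12\mathbf y^\top Q\mathbf y\big)\,d\mathbf y .
\]
As $n\to\infty$ the integral stays bounded, and restricting it to $[0,1/n]^{d-1}$ bounds it below by a positive multiple of $n^{1-d}$. Hence $n^{-2}\log\Phi_\Sigma(n\mathbf z+\boldsymbol\nu)\to-\frac12\mathbf z^\top Q\mathbf z$ on this set. If $\partial_1\ell$ is MTP2, the limit has non-negative mixed partial derivatives in $\mathbf a$, which is \eqref{eq:HR}.

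R\"ottger, Engelke and Zwiernik \cite{REZ} showed that \eqref{eq:HR} characterizes their extremal MTP$_2$ property for H\"usler--Reiss Pareto distributions. By Theorem \ref{thm:multi}, it also characterizes the MK-TP2 property of the H\"usler--Reiss copula.
\end{Example}

\section{Supplementary material}\label{sec:supp}

We first show that the choice of a version of the Markov kernel causes no difficulty.

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
For $u\in(0,1)$ and $\mathbf v\in\I^{d-1}$, let $k(u,\mathbf v)$ be the left-hand derivative of $C(\cdot,\mathbf v)$ at $u$. It is $0$ if some coordinate of $\mathbf v$ is $0$. Otherwise the chain rule for one-sided derivatives shows that it exists and is given by the formula for $\kappa$ at $\mathbf x=(\varphi(u),\varphi(v_2),\dots,\varphi(v_d))$. In particular, $k$ is left-continuous in $u$. Since $\varphi$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$, we have to show that $C$ is SI (MK-TP2) if and only if $k$ is non-increasing in $u$ (MTP2) on $(0,1)^d$.

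If $C$ is SI, then $C(\cdot,\mathbf v)$ is concave, so $k$ is non-increasing in $u$. If $C$ is MK-TP2, then a version of the kernel satisfies
\[
K_C(z,[\mathbf 0,\mathbf v])\,K_C(z',[\mathbf 0,\mathbf w])\le K_C(z,[\mathbf 0,\mathbf v\wedge\mathbf w])\,K_C(z',[\mathbf 0,\mathbf v\vee\mathbf w])\qquad\text{for }z\le z'.
\]
Given $u<u'$, average over $(z,z')\in(u-h,u)\times(u'-h,u')$ and let $h\downarrow0$. This gives the same inequality for $k$ at $u$ and $u'$. The case $u=u'$ follows by left-continuity.

For the converse, note that $k(u,\cdot)$ is the pointwise limit of the distribution functions $(C(u,\cdot)-C(u-h,\cdot))/h$ on the compact set $\I^{d-1}$. Hence
\[
K(u,[\mathbf 0,\mathbf v]):=\lim_{h\downarrow0}k\big(u,(\mathbf v+h\mathbf 1)\wedge\mathbf 1\big)
\]
defines a probability measure on $\I^{d-1}$ that depends measurably on $u$. We have $\int_0^uk(z,\mathbf v)\,dz=C(u,\mathbf v)$, so dominated convergence and continuity of $C$ show that $K$ is a Markov kernel of $C$. Both monotonicity in $u$ and the MTP2 inequality pass from $k$ to $K$.
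\end{proof}

The last lemma moves a linear differential inequality between $\Gamma$ and its smoothed versions. It was used in Theorem \ref{thm:crit} and in Lemmas \ref{lem:SI} and \ref{lem:MK}.

\begin{Lemma}\label{lem:Gamma}
For a strict co-generator $\psi$ and constants $m>0$ and $c\in\R$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Gamma_\eps''-m\Gamma_\eps'+c\ge0$ on $\R$ for every $\eps>0$.
\item[(b)] $H(z):=\Gamma(m^{-1}\log z)-c\,m^{-2}\log z$ is convex on $(0,\infty)$.
\item[(c)] $\Gamma$ is semiconvex and $\Gamma''-m\Gamma'+c\ge0$ a.e.
\end{enumerate}
\end{Lemma}
\begin{proof}
By (F2), $\Gamma$ is semiconvex if and only if $H$ is. In that case
\[
m^2z^2H''(z)=(\Gamma''-m\Gamma'+c)(m^{-1}\log z)\qquad\text{for a.e. }z,
\]
so (b) and (c) are equivalent by (F1). Define $H_\eps$ as $H$, with $\Gamma_\eps$ in place of $\Gamma$. The same identity shows that (a) holds if and only if every $H_\eps$ is convex. Up to an additive constant, $H_\eps(z)=\int H(ze^{m\eps w})\eta(w)\,dw$, so (b) implies (a). Finally, $H_\eps\to H$ pointwise, so (a) implies (b).
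\end{proof}

\end{document}
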